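# Optimal Convergence Exponent of Adaptive Observers for a Class of Systems with Unmeasured Feedback Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time systems whose unknown parameter switches among $s$ values, when the switching signal is not measured and may react to the noisy state. The plants are minimum phase with relative degree one, the regressor is polynomial, and white noise enters through the same channel as the parameter. The number $s$ and a compact set of candidates with pairwise distinct values are known. The obstacle is that feedback correlates the switches with the filter states at the switching instants. We control the resulting bias by a cascade of filters in which each time constant is the square of the preceding one. Under an excitation condition and moment bounds on the signals and the number of switches, the state error decays exponentially and the parameter error is almost surely $O(t^{-\gamma})$ for any prescribed $\gamma<2^{-s}$. Conversely, if the regressor has a constant entry, no estimator achieves an exponent above $2^{-s}$ against randomized, history-dependent switching. This holds even with full state measurement, any fixed dwell time, and every mode active for a positive fraction of time. For a constant regressor and noise-independent switching with known dwell time, the exponent $1/2$ is achievable. For a class of stable first-order switched affine systems, we verify all assumptions and obtain the minimax error $T^{-2^{-s}+o(1)}$.

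## I. Introduction

Adaptive observers reconstruct the state of a plant together with its unknown parameters. The classical designs [1], [2] filter the input and output into a linear regression, which dynamic regressor extension and mixing (DREM) [3] splits into scalar equations. When the parameters switch, every switch starts a new filter transient. Liu, Zhang, Liu and Buss [4] traced these transients to the states at switching instants (SASI) and removed them with DREM. They proved convergence without noise, and convergence to a residual set under bounded noise. A mode-wise observer for autonomous systems is given in [5]. Both designs measure the switching signal. In the noisy experiment of [4], for instance, the state determines the mode, but the observer is told the true mode.

This leaves open how accurately the parameters can be learned when the noise persists and the switching is both hidden and driven by the plant. The estimators for piecewise constant parameters in [6], [7] are exact without noise and robust to bounded disturbances. In discrete time, the hybrid decoupling constraint [8] eliminates the mode from each sample, and a bias-corrected version is consistent under noise [9]. That argument relies on each sample belonging to one mode, whereas a continuous-time filter can always straddle a switch. Estimation at the rate $t^{-1/2}$ is known in continuous time for hidden Markov chains that are independent of the noise [10], [11]. Feedback destroys this independence. The switching instants are then selected by the same noise that drives the filters, so the SASI need not average out. We know of no earlier optimal rate for this setting.

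The main contribution of this note is to determine the optimal exponent for minimum-phase plants of relative degree one with a polynomial regressor and matched white noise. It is $2^{-s}$, so **each additional mode halves the exponent**.

- Theorem 1 gives a finite-dimensional observer that achieves any exponent below $2^{-s}$ under growth and excitation conditions. It detects no switches and needs neither a dwell time nor a switching model.
- Theorem 2 excludes every larger exponent when the regressor has a constant entry and the switching law may be randomized and history dependent.
- Theorem 3 shows, for a constant regressor and a known dwell time, that the exponent $1/2$ returns when the switching is independent of the noise. The loss is therefore caused by feedback.

The state observer that we use is classical [12]. We also borrow the mode elimination of [8], the mixing step of [3], and Le Cam's two-point method [13]. The new ingredients are the filter cascade and a dwell-time switching law that hides a parameter change by working on the same time scales in reverse order.

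Section II states the problem. Section III presents the observer and the optimality results. Section IV treats an example, and Section V concludes.

## II. Problem Formulation and Preliminaries

Consider the switched system

$$dx=(Ax+Bu)\,dt+b\big(\psi(\xi)^T\theta^*_{\sigma(t)}\,dt+dW\big),\qquad y=Cx. \tag{1}$$

The state is $x\in\mathbb R^n$. The input $u$ and output $y$ are measured and may be vectors. The matrices $A,B,C$, the vector $b$ and the regressor $\psi(\xi)\in\mathbb R^m$ are known, and $\xi$ lists the entries of $(y,u)$ on which $\psi$ depends. The process $W$ is a standard scalar Brownian motion for a filtration to which $x$, $u$ and $\sigma$ are adapted. A known noise intensity can be absorbed in $b$ and the parameters.

The signal $\sigma(t)\in\mathcal I=\{1,\dots,s\}$, with $s\ge2$, is right-continuous, piecewise constant and **not measured**. It may depend on the whole past and on its own randomization. We write $\chi_i(t)$ for the indicator of $\sigma(t)=i$. The tuple $\Theta^*=(\theta_1^*,\dots,\theta_s^*)$ lies in a known compact set $\Omega$ of $s$-tuples with pairwise distinct entries.

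The problem is to estimate $x$ and $\Theta^*$ from $(u,y)$. Since mode labels are not identifiable, we use

$$\operatorname{err}(\Theta,\Theta^*)=\max_i\min_j\|\theta_j-\theta_i^*\|.$$

Once this is below half the separation of the true values, it equals the largest parameter error after relabeling.

Put $\bar t=1+t$. We write $X\prec\bar t^{\,\mu}$ if, for every $\epsilon>0$, the variable $\sup_{t\geq0}\bar t^{-\mu-\epsilon}\|X(t)\|$ has finite moments of all orders. The symbol $\Gamma$ denotes a random variable with finite moments of all orders, and $c,\bar c$ denote positive constants. All three may change from line to line. The norm of a polynomial is the Euclidean norm of its coefficients.

**Assumption 1.** We have $Cb\neq0$, and $\begin{bmatrix}\lambda I-A&b\\ C&0\end{bmatrix}$ has full column rank whenever $\operatorname{Re}\lambda\ge0$. The entries of $\psi$ are linearly independent polynomials, with largest degree $\nu$.

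**Assumption 2.** We have $x\prec1$ and $u\prec1$. The entries of $u$ that occur in $\xi$ are absolutely continuous, with derivatives $\prec1$. The number of switches in $[0,t]$ is $\prec\bar t$.

Assumption 1 holds for the matrices and regressor of the oscillator in [4]. Assumption 2 replaces the usual boundedness assumption, which Gaussian noise rules out. Its last condition holds under any dwell time or average dwell time, known or not.

## III. Main Results

We first reduce (1) to a scalar regression. We then introduce the filter cascade and build the parameter estimator from it. Finally, we show that its exponent is optimal.

### A. State Observer and Derivation of the Regression

Let $L=(Cb)^T/\|Cb\|^2$ and $\Pi=I-bLC$, so that $\Pi b=0$. If $\Pi Aw=\lambda w$ and $Cw=0$, then $(\lambda I-A)w+b(LCAw)=0$. Assumption 1 therefore makes $(\Pi A,C)$ detectable. Choose $K$ such that $\Pi A-KC$ is Hurwitz, and use the unknown-input observer

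$$\dot\zeta=\Pi(A\hat x+Bu)+K(y-C\hat x),\qquad \hat x=\zeta+bLy,\qquad\zeta(0)=0. \tag{2}$$

The error $\tilde x=\hat x-x=\zeta-\Pi x$ obeys $\dot{\tilde x}=(\Pi A-KC)\tilde x$. The measured signal defined by $dz=L\,dy-LC(A\hat x+Bu)\,dt$ satisfies

$$dz=\big(\psi(\xi)^T\theta^*_\sigma+e\big)dt+dW, \tag{3}$$

where $e=-LCA\tilde x$ and $|e(t)|\le\Gamma\exp(-ct)$.

By Assumption 2, $d\xi=v\,dt+\kappa\,dW$ with $v\prec1$. The known constant vector $\kappa$ contains entries of $Cb$ for outputs and zeros for inputs. For a polynomial $f(\xi)$, define

$$\partial f=\kappa^T\nabla f,\qquad D_\theta f=\partial f+(\psi^T\theta)f,\qquad D_i=D_{\theta_i^*}.$$

### B. Filter Cascade

To eliminate the mode, we need nonlinear functions of the drift in (3). Given $\beta>0$ and a continuous adapted signal $g$, define $H_j=H_j^\beta[g]$ by $H_0=g$ and the Itô equations

$$h_j\,dH_j=-H_j\,dt+H_{j-1}\,dz,\qquad H_j(0)=0,\qquad h_j(t)=\bar t^{-2^j\beta}. \tag{4}$$

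Thus $h_{j+1}=h_j^2$. When $\psi\equiv1$, the next lemma says that $H_k$ behaves on average like $g\cdot(\theta_\sigma^*)^k$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $0<\beta\le2^{-k}$ and $g\prec\bar t^{\,\mu}$ with $\mu\ge0$. Then $H_k\prec\bar t^{\,\mu+(2^k-1)\beta}$, and for any polynomials $f_1,\dots,f_s$,*

$$\int_0^t f_\sigma(\xi)H_k\,dr-\int_0^t g\,(D_\sigma^kf_\sigma)(\xi)\,dr\ \prec\ \bar t^{\,1+\mu-\beta}. \tag{5}$$

*Proof.* We use the rules (R1)–(R4) of Appendix A. The case $k=0$ is trivial. By (R4), stage $j$ adds $2^{j-1}\beta$ to the growth exponent. Hence, for $1\le j\le k$,

$$H_j\prec\bar t^{\,\mu+(2^j-1)\beta},\qquad h_jH_j\prec\bar t^{\,\mu-\beta}. \tag{6}$$

Put $F=f_\sigma(\xi)$. Itô's formula gives $dF=(\partial f_\sigma)\,dW+dQ$, where $Q$ includes the jumps of $F$ and has total variation $\prec\bar t$. Moreover, $h_j\,d[F,H_j]=(\partial f_\sigma)H_{j-1}\,dt$. Applying the product rule to $h_jFH_j$ yields

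$$\begin{aligned}\int_0^tFH_j\,dr-\int_0^t(D_\sigma f_\sigma)H_{j-1}\,dr={}&\int_0^tFH_{j-1}(e\,dr+dW)\\&-(h_jFH_j)(t)+\int_0^tH_j\,d(h_jF).\end{aligned} \tag{7}$$

The integral containing $e$ is $\prec1$. By (R3), the first stochastic integral has growth exponent $\frac12+\mu+(2^{j-1}-1)\beta$. This is at most $1+\mu-\beta$, because $2^{j-1}\beta\le\frac12$.

The last two terms are $\prec\bar t^{\,1+\mu-\beta}$ by (6), (R2), (R3) and $|\dot h_j|\le h_j$. Now apply (7) for $j=k,\dots,1$ with $D_i^{k-j}f_i$ in place of $f_i$, and add. ∎

*Remark 1.* The last term of (7) contains the sum

$$\sum_{t_n\le t}h_j(t_n)H_j(t_n)\big(F(t_n)-F(t_n^-)\big)$$

over the switching instants. This is where the SASI enter. A feedback law can select the signs of its terms, so we bound them in absolute value. Each stage must then be fast enough to offset the noise amplification of all earlier stages, which leads to the squaring in (4).

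### C. Parameter Estimator

Let $\omega(\theta)=(1,D_\theta1,\dots,D_\theta^s1)^T$. For a candidate $\Theta=(\theta_1,\dots,\theta_s)$, define

$$R(\xi,\theta;\Theta)=\det[\omega(\theta_1),\dots,\omega(\theta_s),\omega(\theta)]=\sum_{k=0}^s\sum_w\phi_{k,w}(\Theta)\,w(\xi)\,D_\theta^k1. \tag{8}$$

The second expression is the expansion along the last column. Here $w$ ranges over the monomials of degree at most $d_0=\nu s(s+1)/2$, and the entries of $\phi$ are known polynomials in $\Theta$. The degree of $R$ in $\xi$ is at most $d_0$.

Whichever mode is active, $R(\xi,\theta_\sigma^*;\Theta^*)=0$. If $\kappa=0$, then (8) is a Vandermonde determinant and contains the decoupling polynomial of [8] as a factor.

Fix $0<\gamma<2^{-s}$ and set

$$\beta=2^{-s},\qquad\eta=2^{1-s}(\beta-\gamma),\qquad d_1=\nu s^3.$$

We extend the regression by feeding a slow cascade into a fast one:

$$N_{(l,g),(k,w)}(t)=\int_0^tH_k^\beta\Big[w(\xi)\,H_l^\eta[g(\xi)]\Big]dr. \tag{9}$$

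The rows are indexed by $0\le l<s$ and the monomials $g$ of degree at most $2d_1$. The estimate is any measurable selection

$$\hat\Theta(t)\in\arg\min_{\Theta\in\Omega}\|N(t)\phi(\Theta)\|. \tag{10}$$

The observer consists of a fixed number of scalar filters, followed by a static minimization that is in general nonconvex.

**Assumption 3.** There are a constant $\alpha>0$ and an almost surely finite time $t_*$ such that

$$\int_0^t\chi_i\,f(\xi)^2\,dr\ge\alpha t\|f\|^2$$

for all $t\ge t_*$, all $i\in\mathcal I$, and all polynomials $f$ of degree at most $d_1$.

For $\psi\equiv1$, this only asks that every mode be active for a positive fraction of time. We also need two algebraic facts, proved in Appendix B.

**Lemma 2.** *Under Assumption 1, there is $c>0$ such that the following hold for all $\Theta,\Theta^*\in\Omega$.*

*(a) If $f_1,\dots,f_s$ have norm one and degree at most $d_0$, then $\Delta=\det(D_i^lf_i)_{0\le l<s,\;i\in\mathcal I}$ satisfies $\|\Delta\|\ge c$.*

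*(b) $\max_i\|R(\cdot,\theta_i^*;\Theta)\|\ge c\operatorname{err}(\Theta,\Theta^*)$.*

**Theorem 1.** *Consider (1) with the observer (2), (9), (10), where $0<\gamma<2^{-s}$. If Assumptions 1–3 hold, then $\tilde x$ decays exponentially and*

$$\operatorname{err}(\hat\Theta(t),\Theta^*)\le\Gamma\,\bar t^{-\gamma}\qquad\text{for all }t\ge t_*. \tag{11}$$

*The moment bounds on $\Gamma$ depend on $\Theta^*$, $u$ and the switching law only through $\alpha$ and the moment bounds in Assumption 2.*

*Proof.* The state error was treated after (2). For $\Theta\in\Omega$, write $R_i=R(\cdot,\theta_i^*;\Theta)$ and $\rho(\Theta)=\max_i\|R_i\|$.

By Lemma 1, the inputs of the fast cascades are $\prec\bar t^{\,\mu}$ with $\mu=(2^{s-1}-1)\eta=\beta-\gamma-\eta$. Apply (5) to these cascades with $f_i=1$, and use (8). Since $\phi$ is bounded on $\Omega$,

$$\Big|(N\phi(\Theta))_{l,g}-\int_0^tR_\sigma(\xi)H_l^\eta[g]\,dr\Big|\le\Gamma\bar t^{\,1-\gamma} \tag{12}$$

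simultaneously for all $\Theta$. In particular, $\|N\phi(\Theta^*)\|\le\Gamma\bar t^{\,1-\gamma}$. By (10), the same bound holds at $\hat\Theta$.

Next, apply (5) to the slow cascades, for a basis of the $s$-tuples of polynomials of degree at most $d_0$. Linearity gives, again for all $\Theta$,

$$\Big|\int_0^tR_\sigma H_l^\eta[g]\,dr-S_{l,g}\Big|\le\Gamma\rho(\Theta)\bar t^{\,1-\eta/2},\qquad S_{l,g}=\sum_i\int_0^t\chi_i\,g\,D_i^lR_i\,dr. \tag{13}$$

We bound $S$ from below by mixing. Write $R_i=\|R_i\|f_i$ with $\|f_i\|=1$, taking $f_i=1$ if $R_i=0$. Let $G=(D_i^lf_i)_{l,i}$ and $\Delta=\det G$. The determinant and all cofactors have degree at most $sd_0+\nu s(s-1)/2\le d_1$. Define

$$(g_0,\dots,g_{s-1})=\Delta\,(1,\dots,1)\operatorname{adj}G.$$

These polynomials have degree at most $2d_1$ and uniformly bounded coefficients. They satisfy $\sum_lg_lD_i^lf_i=\Delta^2$ for every $i$. Expanding them in monomials and using Assumption 3 and Lemma 2(a), we obtain for $t\ge t_*$

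$$\bar c\,\|S\|\ge\sum_i\|R_i\|\int_0^t\chi_i\Delta^2\,dr\ge c\,\alpha t\,\rho(\Theta). \tag{14}$$

Combining (12)–(14) at $\Theta=\hat\Theta(t)$ gives

$$\big(c\,\alpha t-\Gamma\bar t^{\,1-\eta/2}\big)\rho(\hat\Theta)\le\Gamma\bar t^{\,1-\gamma}.$$

The bracket exceeds $c\alpha\bar t/4$ after a random time that has moments of all orders. From then on, Lemma 2(b) yields (11). Before that time the error is bounded by compactness of $\Omega$, so (11) holds after enlarging $\Gamma$. ∎

*Remark 2.* The error of the slow cascade in (13) is proportional to $\rho(\Theta)$. That cascade therefore acts as an instrumental variable, and only the $s$ fast stages determine the exponent.

When the regressor depends on a scalar output alone, the noise supplies the required richness. The following lemma is proved in Appendix C.

**Lemma 3.** *Let Assumptions 1 and 2 hold with $\xi=y\in\mathbb R$. Suppose there are constants $\alpha_0,\Lambda>0$ and a finite random time $t_0$ such that, for all $t\ge t_0$ and $i\in\mathcal I$,*

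$$\int_0^t\chi_i\,dr\ge\alpha_0t,\qquad\int_0^t(|y|+|v|)\,dr\le\Lambda t.$$

*Then Assumption 3 holds with $t_*=t_0+\Gamma$, and $\alpha$ depends only on $\alpha_0,\Lambda,\kappa,d_1$.*

### D. Optimality Analysis

Fix any $\tau>0$. Call a switching law *regular* if consecutive switches are at least $\tau$ apart and

$$\int_0^t\chi_i\,dr\ge\frac{t}{2s(s+2)}\quad(i\in\mathcal I,\ t\ge t_0),\qquad\mathbb E\,t_0\le c_s\tau. \tag{15}$$

Here $c_s$ is a sufficiently large constant depending only on $s$.

For the next theorem, $x(0)$ is fixed. The input is a fixed signal or comes from a fixed well-posed causal controller, so that $(x,u)$ is a causal function of the signal entering through $b$. Given distinct reals $a_1,\dots,a_s$, write $\Theta(a)=(a_1\mathbf e_1,\dots,a_{s-1}\mathbf e_1,a\,\mathbf e_1)$, where $\mathbf e_1$ is the first unit vector.

**Theorem 2.** *Let the first entry of $\psi$ be $1$, let $b\ne0$, and let $\gamma>2^{-s}$.*

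*(i) For every large $T$, there are two regular randomized feedback switching laws, one for $\Theta(a_s)$ and one for $\Theta(a_s+T^{-\gamma})$, such that the total variation distance between the two distributions of $(x,u)$ on $[0,T]$ tends to zero as $T\to\infty$.*

*(ii) For every causal estimator $\hat\Theta$ of an $s$-tuple from $(x,u)$, there are a value $a$ arbitrarily close to $a_s$, a single regular switching law, and times $T_n\to\infty$ such that, when $\Theta^*=\Theta(a)$,*

$$\mathbb P\Big(\operatorname{err}(\hat\Theta(T_n),\Theta^*)\ge\tfrac14T_n^{-\gamma}\Big)\ge\tfrac13\qquad\text{for all }n.$$

The proof is given in Appendix D. If Assumption 1 holds, $A$ is Hurwitz, $u=0$ and $\psi\equiv1$, then all regular laws satisfy Assumptions 2 and 3. Theorems 1 and 2 then concern the same systems, and their exponents match.

*Remark 3.* The construction rests on a simple trade-off. Corrections of bounded total size per unit time can hold a process of volatility $\delta$ within about $\delta^2$ of zero. Switches provide such corrections to the conditional moments of the hidden drift, and each moment governs the volatility of the one below. A discrepancy $\delta$ in moment $s$ is thus reduced to about $\delta^{2^{s-1}}$ in the conditional mean. Detecting it takes time about $\delta^{-2^s}$.

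The next result shows that hiding the mode does not by itself cause this loss. Its two-scale bias cancellation is in the spirit of multi-scale volatility estimation [15].

**Theorem 3.** *Let Assumptions 1–3 hold with $\psi\equiv1$. Suppose that $(\sigma,x(0))$ is independent of $W$ and that $\sigma$ has a known dwell time $\tau$. Then there is an estimator for which $\sqrt T\operatorname{err}(\hat\Theta(T),\Theta^*)$ is bounded in probability.*

*Proof.* Condition on $(\sigma,x(0))$. For $1\le k\le2s-1$ and a fixed $h\le\tau/(2s)$, put

$$Y_k^h=\int_0^{T-\tau}\prod_{j=1}^k\frac{z(r+jh)-z(r+(j-1)h)}{h}\,dr.$$

The factors are independent, and integrands more than $\tau$ apart are independent. Hence $\operatorname{Var}Y_k^h=O(T)$.

The term $e$ contributes $O(1)$ to the mean. Apart from it, the mean of the integrand is $(\theta^*_{\sigma(r)})^k$ unless a switch $t_n$ lies in $(r,r+kh)$. In that case it depends only on $(t_n-r)/h$ and the two modes involved. Therefore

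$$\mathbb EY_k^h=\int_0^T(\theta_\sigma^*)^k\,dr+hJ_k+O(1),$$

where $J_k$ does not depend on $h$. It follows that $(2Y_k^{h/2}-Y_k^h)/T$ estimates $m_k=T^{-1}\int_0^T(\theta_\sigma^*)^k\,dr$ with error $O_P(T^{-1/2})$.

Write $\prod_i(\lambda-\theta_i^*)=\lambda^s+\sum_{k<s}p_k\lambda^k$. The coefficients solve Prony's equations

$$\sum_{k<s}m_{k+l}\,p_k=-m_{s+l},\qquad0\le l<s.$$

For $T\ge t_*$, the matrix $(m_{k+l})$ is uniformly positive definite by Assumption 3 and the distinctness of the $\theta_i^*$. Simple roots depend smoothly on the coefficients. Solving with the estimated moments and taking the real parts of the roots proves the claim. ∎

## IV. Example

Consider the switched affine system

$$dy=(a_\sigma-k_\sigma y)\,dt+dW,\qquad y(0)=0. \tag{16}$$

It has the form (1) with $A=-1$, $B=0$, $b=C=1$, $\psi=(1,y)^T$ and $\theta_i^*=(a_i,1-k_i)^T$. Define $\Omega$ by $|a_i|\le s+1$, $k_i\in[\frac12,2]$, and $\|\theta_i^*-\theta_j^*\|\ge\frac12$ for $i\ne j$.

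**Corollary 1.** *For (16), with fixed $s$ and $\tau$, as $T\to\infty$,*

$$\inf_{\hat\Theta}\ \sup_{\Theta^*\in\Omega,\ \text{regular laws}}\mathbb E\operatorname{err}(\hat\Theta(T),\Theta^*)=T^{-2^{-s}+o(1)}.$$

*Proof.* Let $dy^0=-y^0dt+dW$ with $y^0(0)=0$. Then $y^0\prec1$ by (18) below with $\lambda=0$. Subtracting this equation from (16) gives, for every switching law,

$$|y-y^0|(t)\le\int_0^t\exp\big(-\tfrac12(t-r)\big)\,(s+1+|y^0|)\,dr.$$

Thus Assumption 2 holds uniformly over the class. Itô's formula gives $\int_0^t(y^0)^2dr\le t/2+\int_0^ty^0\,dW\le t$ for $t\ge\Gamma$. Lemma 3 therefore applies with uniform $\alpha$ and uniformly bounded $\mathbb Et_*$. Theorem 1 and $\mathbb P(t_*>T)\le\bar c/T$ give the upper bound.

For the lower bound, use Theorem 2(i) with $a_i=i$ and $k_i=1$. An $s$-tuple cannot have error below $T^{-\gamma}/2$ for both systems, since it would have to meet $s+1$ disjoint balls. For one of the systems, the error is therefore at least $T^{-\gamma}/2$ with probability at least $\frac12-o(1)$. ∎

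For three modes, the fast time constants are $\bar t^{-1/4}$, $\bar t^{-1/2}$ and $\bar t^{-1}$, and a worst-case accuracy $\delta$ takes a record of length $\delta^{-8+o(1)}$. For five modes it takes $\delta^{-32+o(1)}$.

## V. Conclusion

We have shown that $2^{-s}$ is the optimal parameter convergence exponent under unmeasured feedback switching, for minimum-phase plants of relative degree one with a polynomial regressor and matched white noise. A finite-dimensional observer comes arbitrarily close to it under growth and excitation conditions. For regressors with a constant entry, neither a long dwell time nor full state measurement improves it.

The converse is asymptotic and concerns the worst case over randomized laws with memory. It does not say that a particular threshold law is equally difficult. Unmatched parameters, measurement noise and the subpolynomial factors in the rate are left for future work.

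## Appendix A: Growth Rules

Let $X$ be progressively measurable with $X\prec\bar t^{\,\mu}$.

**(R1)** Growth exponents add under products, by Hölder's inequality.

**(R2)** If $\mu>-1$ and $Q$ has total variation $\prec\bar t$, then $\int_0^tX\,dQ\prec\bar t^{\,\mu+1}$. This follows by summing over the ranges $2^n\le\bar r<2^{n+1}$.

**(R3)** If $\mu\ge-\frac12$, then $\int_0^tX\,dW\prec\bar t^{\,\mu+1/2}$. The Burkholder–Davis–Gundy (BDG) inequality bounds the $L^p$ norm of the supremum over $\bar t\le2^n$ by $\bar c\,2^{n(\mu+1/2+\epsilon)}$. Divide by $2^{n(\mu+1/2+2\epsilon)}$ and sum the $p$th powers over $n$.

**(R4)** If $\mu\ge0$, $0\le\lambda\le1$ and $\bar t^{-\lambda}dH=-H\,dt+X\,dz$ with $H(0)=0$, then $H\prec\bar t^{\,\mu+\lambda/2}$.

To prove (R4), put $\varphi(t)=\int_0^t\bar r^\lambda dr$. Then

$$H(t)=\int_0^t\exp\big(\varphi(r)-\varphi(t)\big)\,\bar r^\lambda X\,dz. \tag{17}$$

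The kernel has mass at most one, so the drift of $z$ contributes a term $\prec\bar t^{\,\mu}$. Let $Y$ be the contribution of $dW$. Define $r_n$ by $\varphi(r_n)=n$, so that $r_n-r_{n-1}\le1$ and $n\le\bar r_n^{\,2}$. For $t\in[r_{n-1},r_n]$,

$$|Y(t)|\le3\,\Big|\int_0^t\exp(\varphi(r)-n)\,\bar r^\lambda X\,dW\Big|.$$

The quadratic variation of this martingale at $r_n$ is at most $\bar r_n^{\,\lambda}\sup_{r\le r_n}X^2$. By BDG, the $L^p$ norm of $\sup_{[r_{n-1},r_n]}|Y|$ is at most $\bar c\,\bar r_n^{\,\mu+\lambda/2+\epsilon}$. Since $\sum_n\bar r_n^{-\epsilon p}<\infty$ for large $p$, we conclude that

$$Y\prec\bar t^{\,\mu+\lambda/2}. \tag{18}$$

## Appendix B: Proof of Lemma 2

Take finitely many distinct vectors $\theta_j$ and nonzero polynomials $f_j$. The entries of $\psi$ are linearly independent. Hence, at a generic point $\xi_0$, the numbers $\psi(\xi_0)^T\theta_j$ are distinct and all $f_j(\xi_0)\ne0$. Put

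$$\Phi_\theta(r)=\int_0^r\psi(\xi_0+r'\kappa)^T\theta\,dr'.$$

The differences $\Phi_{\theta_i}-\Phi_{\theta_j}$ are nonconstant real polynomials. Comparing growth as $r\to\infty$ shows that, for polynomials $P_j$,

$$\sum_jP_j\exp\Phi_{\theta_j}\equiv0\quad\Longrightarrow\quad P_j=0\ \text{ for all }j. \tag{19}$$

The derivative of $f(\xi_0+r\kappa)\exp\Phi_\theta(r)$ is $(D_\theta f)(\xi_0+r\kappa)\exp\Phi_\theta(r)$. Consequently, the functions $f_j(\xi_0+r\kappa)\exp\Phi_{\theta_j}(r)$ have Wronskian

$$\det(D_{\theta_j}^lf_j)(\xi_0+r\kappa)\,\exp\sum_j\Phi_{\theta_j}(r). \tag{20}$$

They are analytic, and linearly independent by (19), so their Wronskian is not identically zero. Thus $\det(D^l_{\theta_j}f_j)$ is a nonzero polynomial. Compactness gives (a). Taking $f_j=1$ also shows that $R(\cdot,\theta;\Theta)\ne0$ whenever $\theta$ is not an entry of $\Theta$.

Suppose that (b) fails. Then there is a convergent sequence of pairs $(\theta,\Theta)$ along which

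$$\frac{\|R(\cdot,\theta;\Theta)\|}{\min_j\|\theta-\theta_j\|}\to0.$$

In the limit, $\theta=\theta_j$ for some $j$. Along a subsequence, $(\theta-\theta_j)/\|\theta-\theta_j\|$ tends to a unit vector $\vartheta$. The derivative of $R$ with respect to $\theta$, at $\theta_j$ and in direction $\vartheta$, is then the zero polynomial.

Choose the generic point so that also $\psi(\xi_0)^T\vartheta\ne0$. Differentiating (20) in direction $\vartheta$ shows that the functions

$$\exp\Phi_{\theta_1},\ \dots,\ \exp\Phi_{\theta_s},\ \ \Phi_\vartheta\exp\Phi_{\theta_j}$$

have zero Wronskian. They are therefore linearly dependent. Since $\Phi_\vartheta$ is nonconstant, this contradicts (19). ∎

## Appendix C: Proof of Lemma 3

Let $y_{\max}=4\Lambda/\alpha_0$. For $t\ge t_0$, the time spent with $|y|>y_{\max}$ is at most $\alpha_0t/4$. Divide $[-y_{\max},y_{\max}]$ into intervals of equal length $\ell$, chosen so that $9d_1\ell\Lambda/\kappa^2\le\alpha_0/4$.

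For each such interval $J$, apply Itô's formula to a function with second derivative $1_J$ and first derivative in $[0,\ell]$. By (R3) and $y\prec1$,

$$\frac{\kappa^2}2\int_0^t1_J(y)\,dr\le\ell\Lambda t+\Gamma\bar t^{\,2/3}.$$

Thus, for $t\ge t_0+\Gamma$, each interval is occupied for a time at most $3\ell\Lambda t/\kappa^2$.

Let $f$ be nonzero with degree at most $d_1$. Discard the at most $3d_1$ intervals at distance less than $\ell$ from the real part of a root of $f$. On the remaining intervals, each root $\lambda$ satisfies $|y-\lambda|\ge c(1+|\lambda|)$. Factoring $f$ then gives $|f(y)|\ge c\|f\|$. Mode $i$ is active with $y$ in the remaining intervals for a time at least $\alpha_0t/2$, which proves the claim. ∎

## Appendix D: Proof of Theorem 2

Put

$$\delta=T^{-\gamma},\qquad\varepsilon_k=T^{-2^{-k}},\qquad\varrho=\delta/\varepsilon_s=T^{-(\gamma-2^{-s})}.$$

Label the two systems $+$ and $-$. Let $a_i^\pm=a_i$ for $i<s$, $a_s^+=a_s$ and $a_s^-=a_s+\delta$.

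In this appendix, $dz=a_\sigma^\pm\,dt+dW$, so that $dx=(Ax+Bu)\,dt+b\,dz$. The signals $z$ and $(x,u)$ determine each other causally, and it suffices to compare the distributions of $z$. We take $\tau=1$. For general $\tau$, multiply the scheduled times below by $\tau$, which changes only constants.

### Step 1: The switching schedules

Divide time into blocks of length $s+2$, and measure $t$ and $z$ from the start of the current block. Each block draws an independent seed $(J,V)$, uniform on $\mathcal I\times(0,1)$. We call $J$ the class.

In system $\pm$, the block *fires* at the first time when $U_J^\pm(t)\ge V$, if there is one. The levels $U_j^\pm\in[0,1]$ are nondecreasing, right-continuous, causal functionals of $z$, constructed in Step 3. They start at zero and increase only within the following windows. Every block starts in mode 1.

| Class | Switch at time 1 | Firing window | Effect of firing |
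|---|---|---|---|
| $J=1$ | $1\to s$ | $[2,3]$ | $s\to1$ |
| $1<J<s$ | none | $[1,3]$ | $1\to J$ |
| $J=s$ | none | $[1,2]$ | $1\to s$ |

At time 3, mode $s$ is replaced by mode 1 if it is active. From time 4, the modes $2,\dots,s-1$ run in turn for one time unit each.

The closed loop is well defined: follow the unfired schedule up to the firing time, and then the prescribed remainder. All switches are at least one time unit apart. Each mode $i<s$ is active for at least one unit in every block, and so is mode $s$ whenever $J=1$. Hoeffding's inequality gives (15). These laws are therefore regular, whatever the levels are.

### Step 2: The likelihoods

Given the seed, the drift is a bounded causal functional of $z$. By Girsanov's theorem [14, Ch. 7], the block has density $\mathcal E(s+2)$ with respect to Wiener measure, where

$$\mathcal E(t)=\exp\Big(\int_0^ta_\sigma^\pm\,dz-\frac12\int_0^t(a_\sigma^\pm)^2\,dr\Big).$$

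In Steps 2–5, expectations refer to Wiener measure. Let $\Xi$ denote any variable of the form $\bar c\exp(\bar c\sup_{[0,s+2]}|z|)$, with constants independent of $T$. It has moments of all orders. Since the number of switches in a block is bounded, $\Xi^{-1}\le\mathcal E\le\Xi$.

For a fixed path $z$, define the *mass* $q_i^\pm(t)$ as the average of $\chi_i(t)\mathcal E(t)$ over the seed. The unconditional density of the block is

$$\ell^\pm=\sum_iq_i^\pm(s+2).$$

Let $\mathcal E_j^\pm$ be the likelihood of the unfired schedule of class $j$. An increment $dU_j^\pm$ *moves* the mass $s^{-1}\mathcal E_j^\pm\,dU_j^\pm$ between the two modes in the last column of the table. Apart from moves and scheduled switches, the normalized mass

$$q_i^\pm(t)\exp\big(-a_i^\pm z(t)+\tfrac12(a_i^\pm)^2t\big) \tag{21}$$

is constant, because this is true for each seed. Equivalently, $dq_i^\pm=a_i^\pm q_i^\pm\,dz$.

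Let $P_k(\lambda)=\prod_{i=1}^k(\lambda-a_i)$, with $P_0=1$, and define

$$M_k=\sum_i\big(P_k(a_i^+)q_i^+-P_k(a_i^-)q_i^-\big),\qquad0\le k\le s.$$

Since $\lambda P_k=P_{k+1}+a_{k+1}P_k$, on $(1,3)$ we have

$$dM_k=(M_{k+1}+a_{k+1}M_k)\,dz+\text{moves},\qquad k<s, \tag{22}$$

$$|M_s|=|P_s(a_s+\delta)|\,q_s^-\le\delta\,\Xi. \tag{23}$$

Neither moves nor scheduled switches change $M_0$, and $M_0(1)=0$.

### Step 3: The feedback

Write $M=(M_1,\dots,M_{s-1})$ and $P=(P_1,\dots,P_{s-1})$. A unit mass moved in system $\pm$ by a class $j\ge2$ adds $\pm P(a_j^\pm)$ to $M$. A unit mass moved by class 1 adds $\mp P(a_s^\pm)$.

The last nonzero entry of $P(a_j^\pm)$ is entry $j-1$. For large $T$, it is bounded away from zero and has the same sign in both systems. Hence any desired increment of $M$ can be produced by nonnegative moves, using back substitution:

- Entry $s-1$ is set by class $s$ before time 2, and by class 1 afterward.
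- Entries $s-2,\dots,1$ are then set by classes $s-1,\dots,2$.

At each stage we use the system that gives the required sign. The masses moved are Lipschitz functions of the desired increment and are at most $\bar c$ times its norm.

Define the levels by three rules.

1. At time 1, reset $M$ to zero. The scheduled switch of class 1 has created a discrepancy $\|M\|\le\delta\,\Xi$.
2. On $(1,3)$, produce the increments $-\varepsilon_k^{-1}M_k\,dt$ for $1\le k<s$.
3. At time 3, for each $1<j<s$, let class $j$ move the mass $|q_j^+-q_j^-|$ in the system with the smaller $q_j$.

Cap the levels at one, and freeze all of them at the first time $t_\dagger$ when one reaches the cap. Put $t_\dagger=\infty$ if this does not happen.

For each continuous path $z$, rule 2 is a Lipschitz ordinary differential equation for the variables (21). The levels are therefore well-defined causal functionals. Each system runs this same computation on its own path $z$, and system $\pm$ fires according to $U^\pm$.

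### Step 4: The size of the discrepancy

On $[1,3]$, put $\bar M_s=M_s1_{\{t<t_\dagger\}}$. Define the other $\bar M_k$, with zero initial values, by

$$d\bar M_k=-\varepsilon_k^{-1}\bar M_k\,dt+(\bar M_{k+1}+a_{k+1}\bar M_k)\,dz,\qquad1\le k<s,$$

$$d\bar M_0=(\bar M_1+a_1\bar M_0)\,dz.$$

By (22), $M_k=\bar M_k$ for $1\le t<\min(t_\dagger,3)$.

Fix $p\ge2$ and let $n_k=\sup_{t\in[1,3]}\|\bar M_k(t)\|_{L^p}$. These numbers are finite because the equations are linear. By (23), $n_s\le\bar c\,\varrho\,\varepsilon_s$. Variation of constants, BDG and Minkowski's inequality give

$$n_k\le\bar c\sqrt{\varepsilon_k}\,(n_{k+1}+n_k),\qquad1\le k<s.$$

For large $T$, the last term can be absorbed on the left. Since $\sqrt{\varepsilon_k}=\varepsilon_{k+1}$, downward induction bounds $n_{s-1},\dots,n_1$. BDG and Gronwall's inequality give $n_0\le\bar c\,n_1$. Altogether,

$$n_k\le\bar c\,\varrho\,\varepsilon_k\quad(1\le k\le s),\qquad n_0\le\bar c\,\varrho\,T^{-1/2}. \tag{24}$$

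### Step 5: Proof of (i)

Moving a mass raises the corresponding level by at most $\Xi$ times that mass. Rule 3 moves at most $\Xi$ times the total moved earlier, because all mass in the modes $1<j<s$ has arrived through moves. Reaching the cap requires a total increase of at least one, so

$$1_{\{t_\dagger\le3\}}\le\Xi\Big(\delta+\sum_{k=1}^{s-1}\int_1^3\frac{|\bar M_k|}{\varepsilon_k}\,dt\Big).$$

By (24), the right side has $L^p$ norm at most $\bar c\varrho$ for every $p$. Hence $\mathbb P(t_\dagger\le3)=O(\varrho^p)$ for every $p$.

Suppose that $t_\dagger=\infty$. After the switches at time 3, we have $q_i^+=q_i^-$ for $i\ge2$ and $q_1^+-q_1^-=\bar M_0(3)$. The remaining schedule depends only on the current mode and avoids mode $s$. Thus $|\ell^+-\ell^-|\le\Xi\,|\bar M_0(3)|$.

Using $\Xi^{-1}\le\ell^\pm\le\Xi$, (24), the Cauchy–Schwarz inequality and a sufficiently large $p$, we obtain

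$$\mathbb E\big(\sqrt{\ell^+}-\sqrt{\ell^-}\big)^2\le\mathbb E\big[\Xi\,\bar M_0(3)^2\big]+\mathbb E\big[\Xi\,1_{\{t_\dagger\le3\}}\big]\le\frac{\bar c\,\varrho^2}{T}.$$

The blocks are independent. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance [13]. The total variation distance on $[0,T]$ is therefore at most $\bar c\varrho$, which tends to zero.

### Step 6: Proof of (ii)

Keep a switching law fixed as a functional of $z$ and the seeds. Changing the value of mode $s$ by $\delta'$ then changes the distribution on $[0,T]$ by at most

$$\tfrac12|\delta'|\sqrt T \tag{25}$$

in total variation. This follows from Girsanov's theorem and Pinsker's inequality, conditionally on the seeds.

Start with $a^{(0)}=a_s$ and $T_0=0$. Suppose that $a^{(n-1)}$ and the law on $[0,T_{n-1}]$ have been chosen. Take a large multiple $T_n$ of the block length, and put $\delta_n=T_n^{-\gamma}$. Continue the law up to $T_n$ in the two ways given by (i), for the values $a^{(n-1)}$ and $a^{(n-1)}+\delta_n$.

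By (25) on $[0,T_{n-1}]$ and (i) afterward, the two distributions on $[0,T_n]$ are within $1/10$ of each other for large $T_n$. No $s$-tuple has error below $\delta_n/2$ for both parameter tuples. For one of the two choices, the error at $T_n$ is therefore at least $\delta_n/2$ with probability at least $0.45$. Keep this choice and call its value $a^{(n)}$.

Let the $T_n$ grow so fast that

$$\sum_{j>n}\delta_j\le\min\Big(\frac{\delta_n}4,\ \frac1{10\sqrt{T_n}}\Big),$$

and put $a=\lim a^{(n)}$. Replacing $a^{(n)}$ by $a$ changes the error by at most $\delta_n/4$. By (25), it changes probabilities on $[0,T_n]$ by at most $1/20$. This gives the stated inequality.

The concatenated law is regular by Step 1, and $a$ is arbitrarily close to $a_s$ when $T_1$ is large. ∎

## References

[1] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.

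[2] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, no. 3, 2002.

[3] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, 2017.

[4] T. Liu, Z. Zhang, F. Liu, and M. Buss, "Adaptive observer for a class of systems with switched unknown parameters using DREM," arXiv:2203.16643, 2022.

[5] J. Sereno and E. A. Hernandez-Vargas, "A mode-wise adaptive observer for autonomous switched nonlinear systems," arXiv:2608.18251, 2026.

[6] A. Glushchenko and K. Lastochkin, "Unknown piecewise constant parameters identification with exponential rate of convergence," arXiv:2203.11685, 2022.

[7] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

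[8] R. Vidal, S. Soatto, Y. Ma, and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," in *Proc. 42nd IEEE Conf. Decision and Control*, 2003, pp. 167–172.

[9] S. Hojjatinia, C. M. Lagoa, and F. Dabbene, "Identification of switched autoregressive systems from large noisy data sets," arXiv:1804.07411, 2018.

[10] P. Chigansky, "Maximum likelihood estimator for hidden Markov models in continuous time," *Stat. Inference Stoch. Process.*, vol. 12, 2009.

[11] R. Z. Khasminskii and Yu. A. Kutoyants, "On parameter estimation of hidden telegraph process," arXiv:1509.02704, 2015.

[12] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

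[15] L. Zhang, "Efficient estimation of stochastic volatility using noisy observations: A multi-scale approach," *Bernoulli*, vol. 12, no. 6, pp. 1019–1043, 2006.
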